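\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\cons}{\mathsf{consensus}}
\newcommand{\filter}{\mathsf{filter}}

\begin{document}

\title{On The Reason Behind Reason Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darwiche and Hirth showed that two linear-time operations, consensus and filtering, turn a
Decision-DNNF classifier into a monotone circuit whose prime implicants are the sufficient reasons
for a given decision. We give a short, self-contained proof of this theorem. It rests on evaluating
circuits on partial instances: a consensus circuit then tests whether its input is an implicant of
the classifier, and filtering intersects that input with the instance being explained. The only
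induction checks a three-row table and involves neither the instance nor prime implicants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A decision made by a Boolean classifier can be explained by its {\em sufficient reasons:} the
minimal sets of instance characteristics that force the decision~\cite{SCD18}. These can be
exponentially many. The main theorem of Darwiche and Hirth~\cite[Theorem~9]{DH20} says that,
for a classifier given as a Decision-DNNF circuit, all of them are captured by one monotone
{\em reason circuit} that can be built in linear time.\footnote{An extended version appeared
as~\cite{DH23}. Result numbers and comparisons refer to the arXiv text of~\cite{DH20}.}
The construction was later recast using universal literal quantification~\cite{DM21,DJ22},
the formulation used in current work; see, e.g.,~\cite{ZD26}.

Take a lender who approves a homeowner (\(H\)) if they have a steady income (\(I\)), and approves
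anyone else if they have a guarantor (\(G\)):
\[
\Delta_1 = (H \wedge I) \vee (\neg H \wedge G).
\]
Maya has a home, an income and a guarantor. Her approval has two sufficient reasons, \((H,I)\) and
\((I,G)\). We may try to find them by erasing the part of \(\Delta_1\) that does not apply to her,
which means replacing \(\neg H\) by \(0\). This is {\em filtering,} and on its own it loses the
second reason. Both reasons survive if we first add the redundant {\em consensus} term
\(I \wedge G\). The theorem says that making this local repair at each or-gate is always enough.

Our aim is a simpler proof of this theorem. Existing proofs analyze the two operations together.
We separate them by asking what a consensus circuit computes when some features are left unset.
The answer is that it outputs \(1\) exactly when the features that are set force a positive
decision. Once this is known, filtering is a substitution and the theorem follows in a few lines.
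The ideas involved are classical in the design of hazard-free hardware, and we credit them where
they appear. Our contribution is their use for this theorem. No outside result is assumed in
any proof.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:proof} recalls what the earlier
proofs require and then gives the new one. Section~\ref{sec:study} uses a second example to show
which hypotheses matter, and Section~\ref{sec:conclusion} concludes.

\section{Classifiers, Reasons and Circuits}
\label{sec:prelim}

Fix a finite set of Boolean variables. A {\em term} is a set of literals over distinct variables,
read as a conjunction. An {\em instance} is a term that mentions every variable, and a
{\em completion} of term \(\tau\) is an instance containing \(\tau\). We write \(\Delta(\alpha)\)
for the value of a formula or circuit \(\Delta\) on instance \(\alpha\). Term \(\tau\) is an
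{\em implicant} of \(\Delta\), written \(\tau \models \Delta\), if \(\Delta\) has value \(1\) on all
completions of \(\tau\). It is {\em prime} if no proper subset of it is an implicant.

\begin{definition}[\bf Reasons~\cite{SCD18,DH20}]
When \(\Delta(\alpha)=1\), the prime implicants of \(\Delta\) contained in \(\alpha\) are the
sufficient reasons for this decision, and their disjunction is its complete reason.
\end{definition}

Negative decisions are handled by using \(\neg\Delta\) in place of \(\Delta\).

An {\em NNF circuit} is an acyclic circuit of and-gates and or-gates whose leaves are literals
or the constants \(0\) and \(1\).

\begin{definition}[\bf Decision-DNNF~\cite{HD07}]
An NNF circuit is a Decision-DNNF if the inputs of each and-gate mention disjoint sets of variables
(decomposability) and each or-gate has the form \((X \wedge \mu) \vee (\neg X \wedge \nu)\) for a
variable \(X\) and subcircuits \(\mu\) and \(\nu\).
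\end{definition}

In particular, \(X\) occurs in neither \(\mu\) nor \(\nu\). We make no other use of decomposability.

\begin{definition}[\bf Consensus and Filtering~\cite{DH20}]
For a Decision-DNNF \(\Delta\), circuit \(\cons(\Delta)\) results from giving each or-gate
\((X \wedge \mu) \vee (\neg X \wedge \nu)\) the third input \(\mu \wedge \nu\).
For an NNF circuit \(\Gamma\) and instance \(\alpha\), circuit \(\filter(\Gamma,\alpha)\) results
from changing each literal leaf that is not in \(\alpha\) to \(0\).
\end{definition}

The {\em reason circuit} is \(\filter(\cons(\Delta),\alpha)\). It is built in linear time, since we
add one gate per or-gate and relabel some leaves. It is monotone, since only literals of
\(\alpha\) remain. What needs proof is that it has the right prime implicants.

\section{Correctness of Reason Circuits}
\label{sec:proof}

The proof in~\cite{DH20} has four parts. It shows that consensus preserves models
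(Proposition~6) and that filtered circuits respect an order on instances (Theorem~8). It then
decomposes the sets of implicants of two circuits, gate by gate, to obtain an inclusion between
them (Proposition~7). Finally, it transfers primality in each direction by a separate argument
(Theorem~9).

The route of Darwiche and Marquis~\cite{DM21}, extended to discrete variables by Darwiche and
Ji~\cite{DJ22}, goes through the operator
\(\forall l \cdot \Delta = (\Delta | l) \wedge (l \vee \Delta | \neg l)\), where the bar denotes
conditioning. One shows that these operators commute, and that they distribute over conjunctions
and over disjunctions whose parts share no variables. One rewrites the or-gates so that the latter
law applies. One must also determine the models of \(\forall \alpha \cdot \Delta\) to connect it
with sufficient reasons. A related treatment by de~Colnet and
Marquis~\cite[Propositions~14 and~15]{CM22} gives recurrences for the set of sufficient reasons,
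which keep track of minimality at every or-gate.

The proof below needs no sets of implicants, no quantifiers and no rewriting of the circuit. It
consists of Proposition~\ref{prop:test} and Theorem~\ref{thm:main}.

\subsection{Evaluating Consensus Circuits}

The leaves \(X\) and \(\neg X\) of an NNF circuit are different wires, so we are free to set
both to \(0\).

\begin{definition}[\bf Value on a Term]
\label{def:value}
The value \(\Gamma[\tau]\) of NNF circuit \(\Gamma\) on term \(\tau\) is its output when the
literals in \(\tau\) are given value \(1\) and all other literals are given value \(0\).
\end{definition}

On instances this is ordinary evaluation. On other terms it can tell equivalent circuits apart.
For the lender, \(\tau = (I,G)\) is an implicant, yet \(\Delta_1[\tau] = 0\) because \(H\) and
\(\neg H\) both get value \(0\). On the other hand, \(\cons(\Delta_1)[\tau] = 1\). Consensus
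circuits always answer correctly.\footnote{Equivalently, \(\Gamma[\tau]=1\) iff \(\Gamma\) evaluates
to \(1\) in Kleene's three-valued logic when the variables outside \(\tau\) are unknown.
In hardware terms, Proposition~\ref{prop:test} says that consensus circuits have no static
\(1\)-hazards. Removing hazards with redundant terms goes back to Huffman~\cite{Huffman57}, and
Eichelberger~\cite{Eichelberger65} used three-valued evaluation to detect them. Lin and
Devadas~\cite{LD95} built hazard-free circuits from ordered and free decision diagrams.
The proposition is a Decision-DNNF form of these ideas.}

\begin{proposition}
\label{prop:test}
For every Decision-DNNF \(\Delta\) and term \(\tau\), we have \(\cons(\Delta)[\tau] = 1\) iff
\(\tau \models \Delta\).
\end{proposition}
\begin{proof}
Fix \(\tau\) and use induction on \(\Delta\). The claim is clear for constants. It holds for a
literal, since \(\tau\) implies a literal iff it contains it. It passes through an and-gate,
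since \(\tau\) implies a conjunction iff it implies each conjunct.

Let \(\Delta = (X \wedge \mu) \vee (\neg X \wedge \nu)\), and put \(m = \cons(\mu)[\tau]\) and
\(n = \cons(\nu)[\tau]\). There are three cases:
\[
\begin{array}{c|c|c}
\tau \text{ contains} & \cons(\Delta)[\tau] & \tau \models \Delta \text{ iff} \\ \hline
X & m \vee 0 \vee (m \wedge n) = m & \tau \models \mu \\
\neg X & 0 \vee n \vee (m \wedge n) = n & \tau \models \nu \\
\text{neither} & 0 \vee 0 \vee (m \wedge n) = m \wedge n & \tau \models \mu \text{ and } \tau \models \nu
\end{array}
\]
The last column holds because \(\Delta\) equals \(\mu\) on completions containing \(X\) and equals
\(\nu\) on those containing \(\neg X\), while \(\mu\) and \(\nu\) do not depend on \(X\).
By induction, \(m=1\) iff \(\tau \models \mu\), and \(n=1\) iff \(\tau \models \nu\).
So the last two columns agree in every row.
\end{proof}

\subsection{Evaluating Filtered Circuits}

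We now obtain the theorem of Darwiche and Hirth. Their statement assumes \(\Delta(\alpha)=1\),
which the proof does not need.

\begin{thm}
\label{thm:main}
Let \(\Delta\) be a Decision-DNNF, \(\alpha\) an instance and \(\R = \filter(\cons(\Delta),\alpha)\).
The prime implicants of \(\R\) are exactly the prime implicants of \(\Delta\) contained in
\(\alpha\). If \(\Delta(\alpha)=1\), they are therefore the sufficient reasons for this decision.
\end{thm}
\begin{proof}
Evaluate \(\R\) on an instance \(\beta\). A literal leaf of \(\cons(\Delta)\) ends up with value
\(1\) iff it survives filtering and is true in \(\beta\), that is, iff it lies in
\(\alpha \cap \beta\). Hence \(\R(\beta) = \cons(\Delta)[\alpha \cap \beta]\), and
Proposition~\ref{prop:test} gives
\begin{equation}
\label{eq:models}
\beta \models \R \quad\text{iff}\quad \alpha \cap \beta \models \Delta.
\end{equation}
Let \(\beta\) range over the completions of a term \(\tau\). Then \(\alpha \cap \beta\) always
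contains \(\alpha \cap \tau\), and equals it when \(\beta\) disagrees with \(\alpha\) on all
variables outside \(\tau\). Hence
\begin{equation}
\label{eq:implicants}
\tau \models \R \quad\text{iff}\quad \alpha \cap \tau \models \Delta.
\end{equation}
By~(\ref{eq:implicants}), a literal outside \(\alpha\) can be dropped from any implicant of \(\R\),
so the prime implicants of \(\R\) are subsets of \(\alpha\). Also by~(\ref{eq:implicants}),
\(\R\) and \(\Delta\) have the same implicants among the subsets of \(\alpha\), and so the same
minimal ones.
\end{proof}

This completes the proof.\footnote{Equivalence~(\ref{eq:models}) has two close relatives. Darwiche
and Ji~\cite[Proposition~9]{DJ22} describe the models of \(\forall\alpha\cdot\Delta\) by the same
condition. In circuit complexity, Ikenmeyer et al.~\cite{IKLLMS19} extract monotone circuits from
hazard-free ones, and Jukna~\cite[Theorem~1]{Jukna21} does so by replacing negated inputs with a
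constant. Up to duality and renaming of literals, his theorem is the step from
Proposition~\ref{prop:test} to~(\ref{eq:models}). He proves it by expanding the circuit into a DNF,
which Definition~\ref{def:value} lets us avoid.}
Since a function is the disjunction of its prime implicants, \(\R\) is equivalent to the complete
reason when \(\Delta(\alpha)=1\). For Maya we get \(\R \equiv (H \wedge I) \vee (I \wedge G)\).
Her brother Leo has an income and a guarantor but no home. He satisfies \(\R\) because what he has
in common with her, \((I,G)\), already forces approval.

The three auxiliary results of~\cite{DH20} are now consequences. That consensus preserves models
is Proposition~\ref{prop:test} with \(\tau\) an instance. That \(\R\) stays true when \(\beta\)
moves toward \(\alpha\) can be read off~(\ref{eq:models}). That \(\R\) retains the implicants of
\(\Delta\) inside \(\alpha\) is one direction of~(\ref{eq:implicants}).

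The property in Proposition~\ref{prop:test} is also necessary: any circuit on which filtering
works must have it.

\begin{proposition}
\label{prop:converse}
For an NNF circuit \(\Gamma\) and a formula \(\Delta\), the following are equivalent.
\begin{itemize}
\item[(a)] For every term \(\tau\), we have \(\Gamma[\tau]=1\) iff \(\tau \models \Delta\).
\item[(b)] For every instance \(\alpha\), the prime implicants of \(\filter(\Gamma,\alpha)\) are
the prime implicants of \(\Delta\) contained in \(\alpha\).
\end{itemize}
\end{proposition}
\begin{proof}
The proof of Theorem~\ref{thm:main} derives (b) from (a). Assume (b). Given \(\tau\), take two
completions \(\alpha\) and \(\beta\) that disagree on all variables outside \(\tau\), so that
\(\alpha \cap \beta = \tau\). Then \(\Gamma[\tau]\) is the value of \(\filter(\Gamma,\alpha)\) on
\(\beta\), which is \(1\) iff \(\beta\) contains a prime implicant of that circuit. By (b), this
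happens iff \(\alpha \cap \beta\) contains a prime implicant of \(\Delta\), that is, iff
\(\tau \models \Delta\).
\end{proof}

\section{Another Loan Classifier}
\label{sec:study}

Suppose the lender also demands a guarantor from every applicant who is in debt (\(D\)):
\[
\Delta_2 = [(H \wedge I) \vee (\neg H \wedge G)] \wedge [(D \wedge G) \vee (\neg D \wedge 1)].
\]
This circuit is not a Decision-DNNF, as both conjuncts mention \(G\). Our proof applies unchanged,
because it only asks that the variable tested at an or-gate be absent from the two
branches.\footnote{The quantification route also reaches such circuits, once their or-gates are
rewritten; see~\cite[Proposition~3]{DJ22}.}
If Maya has no debt (\(\alpha = H, I, G, \neg D\)), her reason circuit simplifies to
\[
[(H \wedge I) \vee (I \wedge G)] \wedge [\neg D \vee G].
\]
Its prime implicants, \((I,G)\) and \((H,I,\neg D)\), are the sufficient reasons for approving her.

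The remaining condition cannot simply be dropped. The circuit
\((X \wedge X) \vee (\neg X \wedge 1)\) is valid, so its only prime implicant is the empty term.
Applying consensus and filtering by instance \(X\) gives a circuit equivalent to \(X\).
The third row of the table is what fails here: the empty term implies the or-gate without implying
its first branch.

\section{Conclusion}
\label{sec:conclusion}

We derived the correctness of reason circuits from one fact about each operation that builds them.
A consensus circuit, evaluated on a term, decides whether the term is an implicant of the
classifier. Filtering by \(\alpha\) makes it apply this test to \(\alpha \cap \beta\) when given
instance \(\beta\). The first fact is an induction with one bit per gate, and the second is immediate
from the definition. Primality enters only in the last two sentences of the proof.

\begin{thebibliography}{99}

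\bibitem{DH20}
Adnan Darwiche and Auguste Hirth, `On the reasons behind decisions', in {\em ECAI}, (2020).
arXiv:2002.09284.

\bibitem{DH23}
Adnan Darwiche and Auguste Hirth, `On the (complete) reasons behind decisions',
{\em J. Logic, Language and Information}, {\bf 32}, (2023).

\bibitem{DJ22}
Adnan Darwiche and Chunxi Ji, `On the computation of necessary and sufficient explanations',
in {\em AAAI}, (2022). arXiv:2203.10451.

\bibitem{DM21}
Adnan Darwiche and Pierre Marquis, `On quantifying literals in Boolean logic and its applications
to explainable AI', {\em J. Artif. Intell. Res.}, {\bf 72}, (2021). arXiv:2108.09876.

\bibitem{CM22}
Alexis de~Colnet and Pierre Marquis, `On the complexity of enumerating prime implicants from
Decision-DNNF circuits', in {\em IJCAI}, (2022). arXiv:2301.13328.

\bibitem{Eichelberger65}
Edward~B. Eichelberger, `Hazard detection in combinational and sequential switching circuits',
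{\em IBM J. Res. Develop.}, {\bf 9}, 90--99, (1965).

\bibitem{HD07}
Jinbo Huang and Adnan Darwiche, `The language of search', {\em J. Artif. Intell. Res.},
{\bf 29}, 191--219, (2007).

\bibitem{Huffman57}
David~A. Huffman, `The design and use of hazard-free switching networks', {\em J. ACM},
{\bf 4}, 47--62, (1957).

\bibitem{IKLLMS19}
Christian Ikenmeyer, Balagopal Komarath, Christoph Lenzen, Vladimir Lysikov, Andrey Mokhov, and
Karteek Sreenivasaiah, `On the complexity of hazard-free circuits', {\em J. ACM}, {\bf 66}(4),
(2019). arXiv:1711.01904.

\bibitem{Jukna21}
Stasys Jukna, `Notes on hazard-free circuits', {\em SIAM J. Discrete Math.}, {\bf 35}, (2021).
arXiv:2012.10976.

\bibitem{LD95}
Bill Lin and Srinivas Devadas, `Synthesis of hazard-free multilevel logic under multiple-input
changes from binary decision diagrams', {\em IEEE Trans. Computer-Aided Design of Integrated
Circuits and Systems}, {\bf 14}(8), 974--985, (1995).

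\bibitem{SCD18}
Andy Shih, Arthur Choi, and Adnan Darwiche, `A symbolic approach to explaining Bayesian network
classifiers', in {\em IJCAI}, pp. 5103--5111, (2018).

\bibitem{ZD26}
Yaofang Zhang and Adnan Darwiche, `Scaling the explanation of multi-class Bayesian network
classifiers', arXiv:2603.14594, (2026).

\end{thebibliography}

\end{document}
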